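\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sm}{\bar{s}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The price of Poisson control in Markovian queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an $M/M/1$ queue whose speed can be changed only when a controller inspects it. The cost is the mean queue length plus $M$ times the mean power. The power function is convex and nondecreasing, and it is smooth with positive curvature at the speed that matches the arrival rate $\lambda$. We find how much the best policy loses, relative to the best continuous control, when the inspection rate $\nu$ is small compared with $\lambda$. For Poisson inspections the loss is asymptotic to $\frac12\sqrt{\lambda/\nu}\,\log(\lambda/\nu)$, uniformly in $M\ge(\lambda/\nu)^{3/2}$ and for every such power function. We also treat smaller $M$, down to a large multiple of $\lambda/\nu$. For periodic inspections and $M\ge(\lambda/\nu)^{3/2}\log^3(\lambda/\nu)$ the loss is asymptotic to $\sqrt{2(\lambda/\nu)\log(\lambda/\nu)}$, and renewal inspections of any other fixed shape do worse. If power is speed to an exponent $\alpha>1$ and an inspection costs $\kappa$, the optimal Poisson rate is asymptotic to $\lambda^{1/3}(\log\lambda/(6\kappa))^{2/3}$ as $\lambda\to\infty$, whatever the value of $\alpha$.
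\end{abstract}

\maketitle

\section{Introduction}
A server that can vary its speed can trade energy against delay. The policies that do this well react to every arrival and every departure \citep{GH01,BPS07,ALW10}. \citet{NPR22} introduced a model in which such reactions are impossible. Their controller inspects the queue at the points of an independent Poisson process of rate $\nu$, and the speed is frozen in between. They motivate the model by two questions. How much performance is lost by acting only at these instants? And how large should $\nu$ be if inspections are costly?

Their analysis concerns one rule, in which the speed is set to the observed queue length, up to a maximum. The loss of a given rule mixes the effect of infrequent control with the defects of that rule. To isolate the former, we compare the best policy of the Poisson controller with the best policy of a continuous controller. We call the difference between their costs the \textit{price of Poisson control}. In this paper we find its sharp asymptotics when many customers arrive between inspections, and we deduce the optimal inspection rate.

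\subsection{Contributions}
Let $\lambda$ be the arrival rate. Serving at rate $\lambda s$ takes power $P(s)$, and the cost is the long-run average of the queue length plus $M$ times the power. We assume that $P$ is convex, nondecreasing, and $C^2$ near $1$ with $P''(1)>0$. Put $m=\sqrt{\lambda/\nu}$, which is the size of a typical fluctuation of the queue between two inspections.

Our main result (Theorem \ref{thm:poisson} in Section \ref{sec:poisson}) is that the price of Poisson control is
\[
m\bigl(\ell+O(\sqrt\ell)\bigr),\qquad \ell=\log\min\{m,\,M/m^2\},
\]
whenever $\ell$ is large. The implied constant depends only on $P$. The lower bound holds for all randomized and history-dependent policies. It is attained by a rule that uses only the last observation and keeps a safety stock of about $m\ell$ customers.

The price therefore grows logarithmically with the weight of energy until $M=m^3$, and then it stops growing. Beyond that point it is $(1+o(1))\,m\log m$, for every power function in our class. Likewise, under any sufficiently tight power budget, Poisson control increases the least possible mean sojourn time by
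\[
(1+o(1))\,\frac{\log(\lambda/\nu)}{2\sqrt{\lambda\nu}}\qquad\text{as }\lambda/\nu\to\infty
\]
(Corollary \ref{cor:budget}).

In Section \ref{sec:renewal} the gaps between inspections are independent copies of $\xi/\nu$, where $\xi$ has a fixed law with mean one. For $M\ge(m\log m)^3$ and bounded $\xi$, the price is asymptotic to $2m\sqrt{\bar\xi\log m}$, where $\bar\xi$ is the essential supremum of $\xi$. For unbounded $\xi$ it is of larger order (Theorem \ref{thm:renewal}). So periodic inspection is the best of these schemes, and Poisson inspection is worse by an unbounded factor.

In Section \ref{sec:freq} we take $P(s)=s^\alpha$ with $\alpha>1$, charge for inspections, and let $\lambda\to\infty$. We obtain the optimal Poisson and periodic rates with their constants. Neither depends, to leading order, on $\alpha$ or on the price of energy.

The main difficulty is the uniformity in $M$. The optimal continuous cost exceeds $MP(1)$ by an amount of order $M^{1/3}$, which may be arbitrarily larger than the price. First-order asymptotics for the two optimal costs then say nothing about their difference. We work instead with the exact solution of the continuous optimality equation (Section \ref{sec:cont}). A translate of this solution gives the lower bounds. A nonlinear change of its space variable gives the policy.

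\subsection{Related work}
The closest work is \citet{NPR22}. Besides the model and the questions, we take from it the characteristic root that describes the queue between two inspections, and the geometric variable in its Remark 2.

The continuous problem was solved by \citet{GH01}, and our recursion \eqref{eq:rec} is their optimality equation. The order $M^{1/3}$ is a form of the square-root trade-off of \citet{BG02}. For the control of arrivals it appears in \citet{KR18} and \citet{QV26}, and the trial policy in the proof of Proposition \ref{prop:y} is of the kind used in the latter paper.

The error caused by piecewise constant controls has been studied for a fixed model as the holding time $h$ tends to zero. \citet{K99} and \citet{JPR19} give bounds for diffusions. \citet{ZO26} find the exact term of order $h$ for finite-state jump processes on a finite horizon, and apply it to a queue. In that limit a holding interval rarely contains a jump. Ours contains many jumps, and the weight $M$ is unbounded.

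Restricted opportunities for control also appear in \citet{LS19} for diffusions with Poisson interventions, in \citet{HKZ19} for controlled observation times, in \citet{KKS26} for queues whose control is temporarily available, and in \citet{TS26} for review periods in multiclass scheduling. Safety stocks against idleness, including logarithmic ones, are a known device in heavy-traffic scheduling \citep{H98,BW01}. There the stock is chosen large enough for asymptotic optimality. Here we identify its optimal size and show that no policy avoids paying for it.

\section{The model and the continuous controller}
\label{sec:cont}
Choose the unit of time so that $\lambda=1$; then $m=\nu^{-1/2}$. The queue length $Q(t)$ starts at $0$, increases by one at rate $1$, and decreases by one at rate
\[
V(t)=S(t)\one_{\{Q(t)>0\}}.
\]
The speed $S(t)$ takes finite values in $[0,\sm]$, where $1<\sm\le\infty$. The power function $P\ge0$ is convex and nondecreasing on this set, and $C^2$ near $1$ with $P''(1)>0$. In particular $p=P'(1)>0$. The cost of a policy is
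\begin{equation}
J=\limsup_{t\to\infty}\frac1t\,\E\int_0^t\bigl[Q(t')+MP(S(t'))\bigr]dt'.
\label{eq:cost}
\end{equation}

A continuous controller may use any nonanticipating speed process. Let $J_\infty$ be the infimum of its costs. A Poisson controller may change the speed only at time $0$ and at the points of an independent Poisson process of rate $\nu$. At these instants it may randomize and may use the entire past. Let $J_\nu$ be the infimum of its costs.

One may prefer to assume that an idle server powers down by itself, so that $P(V)$ replaces $P(S)$ in \eqref{eq:cost}. This does not change $J_\infty$. We prove the lower bounds with $P(V)$ and the upper bounds with $P(S)$, so all results hold under either convention.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $P$ unless stated otherwise. We assume that $M$ exceeds such a constant, and we write $N=M^{1/3}$.

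\subsection{The optimality equation}
Fix $\eta\in(0,1)$ such that $s_1=1+\eta<\sm$ and $P''$ is continuous and positive on a neighbourhood of $[1-\eta,s_1]$. Define
\begin{gather*}
\phi(s)=P(s)-P(1)-p(s-1),\qquad
\phi^*(y)=\max_{0\le s\le s_1}\{(s-1)y-\phi(s)\},\\
B(s,y)=\phi(s)+\phi^*(y)-(s-1)y,
\end{gather*}
and let $\sigma(y)$ be the smallest maximizer in the definition of $\phi^*(y)$. The following facts are direct consequences of the assumptions on $P$.
\begin{itemize}
\item $c(s-1)^2\le\phi(s)\le C(s-1)^2$ for $s\le s_1$, and $\phi(s)\ge c(s-1)$ for $s\ge s_1$.
\item $0\le\phi^*(y)\le Cy^2$ for all $y$, and $\phi^*(y)\ge cy^2$ for $|y|\le p$.
\item $\sigma(-p)=0$ and $\sigma(0)=1$. On $[\phi'(1-\eta),\infty)$ the function $\sigma=1+(\phi^*)'$ is Lipschitz. It inverts $\phi'$ up to the point $\phi'(s_1)$ and equals $s_1$ afterwards.
\item $B(s,y)\ge0$ if $s\le s_1$, and also if $y\le\phi'(s_1)$.
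\end{itemize}
For a real number $g$, consider the recursion
\begin{equation}
y_0=-p,\qquad \delta_q:=y_{q+1}-y_q=\phi^*(y_q)+\frac{g-q}{M},\quad q\ge0.
\label{eq:rec}
\end{equation}

\begin{proposition}
\label{prop:y}
There is a $g\in[cN,CN]$ for which $(\delta_q)$ is positive and nonincreasing, $y_q\to\infty$, and the policy $S=\sigma(y_Q)$ has cost $MP(1)+g$. Moreover, for a constant $c_0\in(0,1)$,
\begin{align}
y_q&\ge-\frac{C}{q+1},&\delta_q&\le\frac{C}{(q+1)^2}+\frac{C}{N^2}&&\text{for all }q,
\label{eq:y1}\\
y_q&\le-\frac{c}{q+1},&\delta_q&\ge\frac{c}{(q+1)^2}&&\text{for }q\le c_0N.
\label{eq:y2}
\end{align}
\end{proposition}
\begin{proof}
The function $\Phi(y)=y+\phi^*(y)$ is convex and nondecreasing, and $\Phi(0)=0$. If $\tilde s_q$ is its slope between $y_q$ and $y_{q+1}$, then
\begin{equation}
\delta_{q+1}=\tilde s_q\delta_q-1/M.
\label{eq:delta}
\end{equation}
So if $\delta_q\le0$, all later increments are negative. If $\delta_{q+1}>\delta_q>0$, convexity shows that the increments keep increasing. Hence the set of $g$ for which some $\delta_q<0$ is disjoint from the set of $g$ for which $\delta_{q+1}>\delta_q>0$ for some $q$. Both sets are open. The first contains all very negative $g$ and the second all very large $g$. Choose $g$ outside both. Then $(\delta_q)$ is positive and nonincreasing, and \eqref{eq:rec} forces $y_q\to\infty$.

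Take a policy $S=s(Q)\le s_1$ with $s(0)=0$ whose stationary law has a geometric tail. Level crossing gives $\E S=1$ and $\E[y_{Q+1}-Sy_Q]=0$. By \eqref{eq:rec},
\[
J-MP(1)=\E[Q+M\phi(S)]=g+M\,\E B(S,y_Q)\ge g,
\]
with equality for $s(q)=\sigma(y_q)$. In particular $g\ge0$. The policy $s(q)=e^{1/N}q^2/(q+1)^2$ has stationary law proportional to $(q+1)^2e^{-q/N}$, and $\phi(s(q))\le C(q+1)^{-2}+CN^{-2}$. It gives $g\le CN$.

If $y_q\le0$ for some $q>g$, then $y_{q+1}=\Phi(y_q)+(g-q)/M$ and all later terms are negative, which is impossible. So $y_q\le0$ implies $q\le g$, and hence $\delta_q\ge\phi^*(y_q)\ge cy_q^2$. As long as $y_{q+1}<0$, this gives $1/|y_{q+1}|\ge1/|y_q|+c$. The first bound in \eqref{eq:y1} follows.

Next, suppose that $y_q\le-\eps/(q+1)$, where $\eps\le p$ is a small constant. Then
\[
y_{q+1}\le-\frac{\eps}{q+1}+\frac{C\eps^2}{(q+1)^2}+\frac{C}{N^2}\le-\frac{\eps}{q+2},
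\]
provided that $q\le c_0N$ with $c_0$ small enough. Induction gives the first bound in \eqref{eq:y2}. By the previous paragraph, the second bound and $g\ge cN$ follow. The upper bound on $\delta_q$ follows from \eqref{eq:rec} for $q\le c_0N$, and from monotonicity for larger $q$.
\end{proof}

\subsection{Bounds for arbitrary policies}
Fix any policy whose cost, computed with $P(V)$, is finite. There are times $t_i\to\infty$ along which $\E Q(t_i)$ is bounded. We write $\Eb F$ for the limit of $t_i^{-1}\int_0^{t_i}\E F(Q(t),S(t))\,dt$, and $\Pb$ for the corresponding probability. Each argument below involves finitely many such averages, all bounded, so we may assume that they converge by passing to a subsequence.

For any bounded sequence $(Y_q)$, Dynkin's formula for the function $q\mapsto Y_1+\dots+Y_q$ gives $\Eb[Y_{Q+1}-VY_Q]=0$. In particular $\Eb V=1$. Therefore
\begin{equation}
J-MP(1)\ge\cC:=\Eb[Q+M\phi(V)]
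=\Eb\bigl[Q+M\bigl(\phi(V)+Y_{Q+1}-VY_Q\bigr)\bigr].
\label{eq:dual}
\end{equation}
Let $n$ be the last index with $y_n\le\phi'(s_1)$, and put $y^\flat_q=y_{\min(q,n)}$. Then $B(s,y^\flat_q)\ge0$ for every admissible speed $s$.

\begin{proposition}
\label{prop:barrier}
There is a constant $C_1$ such that
\begin{equation}
\cC-g+C_1\ge M\,\Eb B(V,y^\flat_Q),
\label{eq:gap}
\end{equation}
and, for all integers $b$ and $k$ with $1\le k\le\min(b,c_0N)$,
\begin{equation}
\cC-g+C_1\ge b-k+\Eb\Bigl[\tfrac12M\phi(V)-(b-Q)-\frac{CM}{k^2};\ Q<b\Bigr].
\label{eq:barrier}
\end{equation}
In particular,
\begin{equation}
g-C_1\le J_\infty-MP(1)\le g.
\label{eq:Jinf}
\end{equation}
\end{proposition}
\begin{proof}
Since $n\ge c_0N-1$, we have $\delta_n\le CN^{-2}$. Hence $\tilde s_n\ge\sigma(y_n)\ge s_1-C\delta_n\ge1+\eta/2$. Now \eqref{eq:delta} and $\delta_{n+1}\le\delta_n$ give $M\delta_n\le C_1:=2/\eta$. By \eqref{eq:rec}, for all $q$ and $s$,
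\begin{equation}
q+M\bigl(\phi(s)+y^\flat_{q+1}-sy^\flat_q\bigr)\ge g-C_1+MB(s,y^\flat_q).
\label{eq:point}
\end{equation}
Indeed, the left side equals $g+MB$ for $q<n$, and $g+q-n-M\delta_n+MB$ for $q\ge n$. Taking $Y=y^\flat$ in \eqref{eq:dual} proves \eqref{eq:gap}, and \eqref{eq:Jinf} follows.

Now take $Y_q=y^\flat_{k+(q-b)^+}$. For $q\ge b$, the last integrand in \eqref{eq:dual} is at least $g-C_1+b-k$, by \eqref{eq:point}. For $q<b$ it equals $q+M(\phi(V)+(1-V)y_k)$. Since $-C/k\le y_k<0$, this is at least $q+\frac12M\phi(V)-CM/k^2$. As $g\le CN\le CM/k^2$, we obtain \eqref{eq:barrier}.
\end{proof}

\section{Poisson controller}
\label{sec:poisson}
Recall that $m=\nu^{-1/2}$.

\begin{theorem}
\label{thm:poisson}
Under the assumptions of Section \ref{sec:cont}, there is a constant $C$, depending only on $P$, such that
\[
\bigl|J_\nu-J_\infty-m\ell\bigr|\le Cm\sqrt\ell
\qquad\text{whenever}\quad \ell:=\log\min\{m,\,M/m^2\}\ge C.
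\]
\end{theorem}

The proof occupies Sections \ref{ssec:lower}--\ref{ssec:upper}. We write $w=m\sqrt\ell$.

For $s>0$, let $\theta=\theta(s)>0$ be the unique solution of
\[
s=e^{-\theta}+\frac{\nu}{e^\theta-1}.
\]
Thus $e^{-\theta}$ is the root in $(0,1)$ of $z^2-(1+s+\nu)z+s$. It is the root $\beta_j(\nu)$ of \citet{NPR22}, taken at an arbitrary service rate. Elementary bounds on the exponential give
\begin{equation}
\frac\nu\theta-\theta-\frac\nu2\le s-1\le\frac\nu\theta-\theta+\frac{\theta^2}2 .
\label{eq:theta}
\end{equation}
Since $\theta(s)$ is decreasing, it follows that $\theta(s)\le3/m$ whenever $s\ge1-2/m$ and $m\ge7$.

\subsection{The lower bound}
\label{ssec:lower}
The next proposition contains all that we use about Poisson inspections. It says that a policy which rarely idles must keep the pair $(Q,S)$ below a certain straight line.

\begin{proposition}
\label{prop:line}
Let $m\ge7$, $0<d\le m\log m$ and $a=2/(md)$. Put
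\[
Z=\bigl(\min(S,s_1)-1-a(Q-d)\bigr)^+.
\]
Every Poisson policy with finite cost satisfies $\Eb Z\le Ce^{d/m}\,\Pb(Q=0)$.
\end{proposition}
\begin{proof}
Let $\chi(s)=(\min(s,s_1)-1+2/m)^+$, so that $Z\le\chi(S)$. At a state $(q,s)$ where $Z>0$, we have $s>1-2/m$ and $q<\frac{md}2(s-1+2/m)$. By \eqref{eq:theta}, at such a state
\[
\theta q\le\frac{md}{2}\Bigl(\nu+\frac{2\theta}{m}-\theta^2+\frac{\theta^3}2\Bigr)
\le\frac dm+\frac{27d}{4m^2}<\frac dm+3 .
\]
So $\{Z>0\}$ is contained in the set $U=\{F>0\}$, where
\[
F(q,s)=\chi(s)\bigl(e^{d/m+3-\theta(s)q}-1\bigr)^+ .
\]

Let $\cL$ be the generator of the queue at the frozen speed $s$. Then $(\nu-\cL)e^{-\theta q}$ vanishes for $q\ge1$, and equals $\nu+1-e^{-\theta}\le\nu+\theta$ at $q=0$. Outside $U$ we have $\cL F\ge0$. On $U$, dropping the positive part in $F$ can only decrease $\cL F$. Hence
\[
(\nu-\cL)F\le-\nu\chi\one_U+e^{d/m+3}\chi\,(\nu+\theta)\one_{\{q=0\}} .
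\]
Inspections occur at rate $\nu$ and replace $F$ by a nonnegative value. As $F$ is bounded, Dynkin's formula gives $\Eb[(\nu-\cL)F]\ge0$. Finally, where $\chi>0$ we have $\chi\theta\le\theta(s-1)+2\theta/m\le7\nu$. So $\chi(\nu+\theta)\le C\nu$, and the result follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:poisson}]
By \eqref{eq:dual} and \eqref{eq:Jinf}, it suffices to show that $\cC\ge g+m\ell-Cw$. We apply Proposition \ref{prop:line} with $d=m(\ell-\sqrt\ell)$, so that $a\ge2/w^2$. Let $k=\lceil Kw\rceil$, where $K\ge1$ is a constant chosen below.

\textit{Case 1: $c_0N<k$.} We have $\min(S,s_1)\ge V-C\phi(V)$, $\Eb V=1$ and $\phi(0)\Pb(Q=0)\le\Eb\phi(V)$. Therefore
\[
a(d-\Eb Q)\le\Eb Z+C\,\Eb\phi(V)\le Ce^{d/m}\,\Eb\phi(V).
\]
For large $\ell$ we have $Ce^{d/m}/a\le Cm^2\ell e^{\ell-\sqrt\ell}\le M$. Hence $\cC\ge d$. Since $g\le CN\le Cw$ in this case, we are done.

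\textit{Case 2: $c_0N\ge k$.} Use \eqref{eq:barrier} with $b=\lfloor d\rfloor-k$, which exceeds $k$ for large $\ell$. On $\{Q<b\}$ we have $d-Q\ge k$. Since $M\ge k^3$, on this event
\begin{equation}
(b-Q)+CM/k^2\le CM(d-Q)/k^3.
\label{eq:deficit}
\end{equation}
The definition of $Z$ gives $(1-V)^++Z\ge a(d-Q)$. So one of the two terms on the left is at least $(d-Q)/w^2$. If it is the first, then $\frac14M\phi(V)\ge cM(d-Q)k/w^4$, which dominates \eqref{eq:deficit} once $K$ is large. If it is the second, then \eqref{eq:deficit} is at most $CMZ/w$. Since $V=0$ when $Q=0$, we get
\[
\cC-g+C_1\ge b-k+\tfrac14M\phi(0)\,\Pb(Q=0)-\frac{CM}{w}\,\Eb Z .
\]
Now $e^{d/m}/w\le e^{-\sqrt\ell}$, because $e^\ell\le m$. By Proposition \ref{prop:line}, the last two terms have a nonnegative sum for large $\ell$. As $b-k\ge m\ell-Cw$, the proof is complete.
\end{proof}

\subsection{A policy with a safety stock}
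\label{ssec:policy}
The construction is used again in Section \ref{sec:renewal}. In this subsection we therefore let the gaps between inspections be independent copies of $T=m^2\xi$, where $\xi>0$ has mean one and a finite exponential moment. We also treat $\ell$ as a free parameter, and assume only that
\begin{equation}
\ell_0\le\ell\le\log m,\qquad N\ge m\sqrt\ell,\qquad d\in\mathbb Z\cap[0,2m\ell].
\label{eq:range}
\end{equation}
The policy has two further parameters $A,K\ge1$. Constants may now depend on $A$ and on the law of $\xi$, but they depend on $K$ only when written $C_K$. The threshold $\ell_0$ is chosen last.

Extend $y_q$ to a function $y(\cdot)$ on $[0,\infty)$ by linear interpolation. Put $u=Km$ and $\tau_0=m/K$. Let $\tau(q)=\tau_0$ for $q\le d$. For real $q>d$, define $\tau=\tau(q)$ by
\begin{equation}
q-d=\tau-\tau_0+u^2\Bigl(\frac1{\tau_0}-\frac1\tau\Bigr),
\qquad\text{so that}\qquad \tau'=\frac{\tau^2}{\tau^2+u^2}.
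\label{eq:tau}
\end{equation}
Set $Y_q=y(\tau(q))$. On observing $r$ customers, the controller chooses the speed
\begin{equation}
f(r)=\sigma(Y_r)-h(r),\qquad h(r)=A(d-r)^+/m^2 .
\label{eq:policy}
\end{equation}
Far above $d$, this is the continuous policy shifted by $d+O(K^3m)$. Near $d$ the profile is stretched. The stretching creates a slack in the optimality equation, which will pay for the use of an outdated speed. Below $d$, the term $h$ restores the stock.

By \eqref{eq:y1} and \eqref{eq:y2}, we have $f(r)\in[1-\eta,s_1]$, and $Y_r<0$ for $r\le d$. Also $(1-f(r))^+\le C/\tau(r)+h(r)$. Write
\[
x(r)=(r-d)^+/m,\qquad\omega(r)=(f(r)-1)^+ .
\]
Clearly $\tau\le m(1+x)$. We claim that
\begin{equation}
\omega>0\quad\Longrightarrow\quad cN\le\tau\le2mx,\qquad\omega^2\le C\tau/M,\qquad\omega\le C\tau/N^2 .
\label{eq:omega}
\end{equation}
Indeed, $\omega(r)>0$ requires $Y_r>0$, so $\tau\ge c_0N-1\ge2m$. Then \eqref{eq:rec} and \eqref{eq:y1} give
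\[
c\omega^2\le\omega\phi'(1+\omega)-\phi(1+\omega)\le\phi^*(Y_r)\le\phi^*(y_{\lceil\tau\rceil})\le C\tau/M .
\]
The last bound in \eqref{eq:omega} follows from this and $\tau\ge cN$.

The observed queue lengths form an irreducible aperiodic chain. Since $f(r)=s_1$ for large $r$, Foster's criterion with $e^{\eps r}$ gives a stationary law with an exponential moment. In the time-stationary regime, let $R$ be the last observation and $\Theta$ the time since it was made. Then $R$ has this law and $S=f(R)$. The variable $\Theta$ is independent of $R$, with density $\PP(T>t)/m^2$. Level crossing gives
\begin{equation}
\PP(Q=q)=\E[S;\,Q=q+1].
\label{eq:cross}
\end{equation}
So $\E S=1+L$, where $L=\E[S;\,Q=0]$ is the wasted capacity. The cost of the policy is
\begin{equation}
J=MP(1)+\E[Q+M\phi(S)]+pML .
\label{eq:Jpol}
\end{equation}
The next proposition bounds the middle term and leaves a margin that will pay for $L$.

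\begin{proposition}
\label{prop:policy}
Fix $A\ge1$, and put $\Lambda=\E(1+x(R))^{-4}$. One can choose $K$ and $\ell_0$ so that, under \eqref{eq:range},
\[
\E[Q+M\phi(S)]+c\,\frac{M}{m^2}\,\Lambda\le g+d+C_Km .
\]
\end{proposition}
\begin{proof}
Define
\[
\Gamma(q)=\frac{u^2}{\tau^2(\tau^2+u^2)},\qquad\tau=\tau(q).
\]
This function is nonincreasing and is constant for $q\le d$. By \eqref{eq:tau}, $|(\log\Gamma)'|\le4\tau'/\tau\le2/u$. Moreover,
\begin{equation}
m^{-2}(1+x)^{-4}\le5K^{-2}\Gamma .
\label{eq:xGamma}
\end{equation}
To see this, put $\bar x=m(1+x)$. The inequality reads $\tau^4+u^2\tau^2\le5\bar x^4$, and we know that $\tau\le\bar x$. If $\tau\le2\tau_0$, then $u\tau\le2m^2$. Otherwise \eqref{eq:tau} gives $\bar x\ge u^2/(2\tau_0)\ge u/2$. In both cases $u\tau\le2\bar x^2$, which proves \eqref{eq:xGamma}.

\textit{Step 1: the slack.} Fix an integer $q$, and let $\tau=\tau(q)$ and $j=\lfloor\tau\rfloor$. Average \eqref{eq:rec} at $j$ and $j+1$ with the interpolation weights. Since $(\phi^*)'$ is Lipschitz on the relevant range,
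\[
y(\tau+1)-y(\tau)\le\phi^*(Y_q)+(g-\tau)/M+C\delta_j^2 .
\]
By \eqref{eq:tau} and the concavity of $y$,
\[
y(\tau+1)-Y_{q+1}\ge\delta_{j+1}\bigl(\tau+1-\tau(q+1)\bigr)
\ge\frac{\delta_{j+1}u^2}{(\tau+1)^2+u^2}\ge c\,\Gamma(q)-\frac{Cu^2}{N^4}.
\]
The last step uses \eqref{eq:y2} if $\tau\le c_0N/2$, and $\Gamma\le Cu^2/N^4$ otherwise. Next, $\delta_j^2\le C\tau^{-4}+CN^{-4}$, and $\tau^{-4}=(u^{-2}+\tau^{-2})\Gamma\le2K^2m^{-2}\Gamma$. Finally, $q-\tau\le d+K^3m$. For large $\ell_0$ these bounds give
\[
q+M\bigl(Y_{q+1}-Y_q-\phi^*(Y_q)\bigr)\le g+d+C_Km-cM\Gamma(q).
\]
The sequence $Y$ grows at most linearly, so \eqref{eq:cross} gives $\E[Y_{Q+1}-SY_Q]=-Y_0L\ge0$. Therefore
\begin{equation}
\E[Q+M\phi(S)]\le g+d+C_Km+M\,\E B(S,Y_Q)-cM\,\E\Gamma(Q).
\label{eq:step1}
\end{equation}

\textit{Step 2: motion between inspections.} Condition on $R=r$, and measure time from the inspection. Let $X_t$ be the number of arrivals minus the number of potential services at speed $f(r)$. Put $W_t=\sup_{t'\le t}|X_{t'}-(1-f(r))t'|$. The reflection formula gives
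\begin{equation}
-W_t-\omega(r)t\le Q(t)-r\le2W_t+\bigl(C/\tau(r)+h(r)\bigr)t .
\label{eq:move}
\end{equation}
The $L^6$ norms of $\Theta$ and $T$ are at most $Cm^2$. By Doob's inequality, those of $W_\Theta$ and $W_T$ are at most $Cm$, uniformly in $r$.

With conditional probability at least $c$, we have $\Theta\le m^2/A$ and $W_\Theta\le Cm$. On this event $Q\le\max(r,d)+Cu$, so $\Gamma(Q)\ge c\,\Gamma(r)$. Hence
\begin{equation}
\E\Gamma(Q)\ge c\,\E\Gamma(R).
\label{eq:step2}
\end{equation}

\textit{Step 3: the outdated speed.} We can write $S=\sigma(\tilde y)$ with $|\tilde y-Y_R|\le Ch(R)$. Then
\[
B(S,Y_Q)=\phi^*(Y_Q)-\phi^*(\tilde y)-(\phi^*)'(\tilde y)(Y_Q-\tilde y)\le C(Y_Q-Y_R)^2+Ch(R)^2 .
\]
Put $\psi=(\tau+u)^{-2}$. By \eqref{eq:y1} and \eqref{eq:tau}, the slope of $q\mapsto y(\tau(q))$ is at most $C(\psi(q)+N^{-2})$. The function $\psi$ is nonincreasing, and $\psi(r-i)\le\psi(r)(1+i/u)^2$ for $i\ge0$. Thus
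\[
|Y_Q-Y_r|\le C(\psi(r)+N^{-2})|Q-r|+C\psi(r)u^{-2}\bigl((r-Q)^+\bigr)^3 .
\]
By \eqref{eq:move}, with all functions evaluated at $r$,
\begin{align*}
\E[(Y_Q-Y_r)^2\mid R=r]\le{}&C(\psi^2+N^{-4})\bigl(m^2+m^4\tau^{-2}+m^4h^2+m^4\omega^2\bigr)\\
&+C\psi^2\bigl(m^2+m^8\omega^6\bigr).
\end{align*}
Here $\psi^2(m^2+m^4\tau^{-2})\le K^{-2}\Gamma$ and $N^{-4}(m^2+m^4\tau^{-2})\le C_Km/M$. Also $(\psi^2+N^{-4})m^4\le2$. By \eqref{eq:omega}, the terms containing $\omega$ are at most $C(m/N)^4\omega^2$. Consequently
\begin{equation}
\E B(S,Y_Q)\le CK^{-2}\E\Gamma(R)+C\,\E h(R)^2+C(m/N)^4\E\omega(R)^2+C_Km/M .
\label{eq:step3}
\end{equation}

\textit{Step 4: restoring the stock.} Let $D=(d-R)^+$, and let $D'$ be its value at the next inspection. If $R<d$, then $1-f(R)\ge AD/m^2$. Using $Q(t)\ge R+X_t$, we find that in all cases
\[
D'\le(1-\xi)^+D+\bigl(W_T+\omega T-mx\bigr)^+
\le(1-\xi)^+D+\frac{(m+W_T+\omega T)^3}{m^2(1+x)^2}.
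\]
The bounded variables $D$ and $D'$ have the same law. Also, $\xi$ is independent of $D$, and $\|(1-\xi)^+\|_2<1$. Minkowski's inequality gives
\[
\E D^2\le C\,\E\bigl[(m^2+m^8\omega^6)(1+x)^{-4}\bigr].
\]
By \eqref{eq:xGamma} and \eqref{eq:omega},
\begin{equation}
\E h(R)^2\le CK^{-2}\E\Gamma(R)+C(m/N)^8\E\omega(R)^2 .
\label{eq:step4}
\end{equation}

\textit{Step 5: conclusion.} Let $H=\E[Q+M\phi(S)]$, which is finite. Note that $M\E\omega(R)^2\le CH$. Combining \eqref{eq:step1} with \eqref{eq:step2}--\eqref{eq:step4} gives
\[
H+(c-CK^{-2})M\,\E\Gamma(R)\le g+d+C_Km+C(m/N)^4H .
\]
Choose $K$ so that $CK^{-2}\le c/2$. Since $(m/N)^4\le\ell^{-2}$, we first get $H\le C_K(N+m\ell)$, and then $(m/N)^4H\le C_Km$. Now apply \eqref{eq:xGamma}.
\end{proof}

From now on $K$ is fixed as in Proposition \ref{prop:policy} whenever this policy is used. To estimate $L$, multiply \eqref{eq:cross} by $z^{q+1}$, where $z=e^{-\gamma}$ and $\gamma>0$, and sum over $q$. This gives $L=\E[z^Q(S-z)]$. We have $S-z\le\gamma+\omega(R)$, and $S\le z$ when $h(R)\ge\gamma$. Hence
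\begin{equation}
L\le\E\bigl[(\gamma+\omega(R))\,e^{-\gamma Q};\ S>e^{-\gamma},\ R>d-\gamma m^2/A\bigr].
\label{eq:L}
\end{equation}

\subsection{The upper bound}
\label{ssec:upper}
\begin{proof}[Proof of the upper bound in Theorem \ref{thm:poisson}]
Use the policy \eqref{eq:policy} built for the weight $\hat M=\max(M,w^3)$, with $A=1$ and an integer $d\in[m\ell,2m\ell]$. Let $\hat g$ be the value of $g$ for that weight. By Proposition \ref{prop:y}, $\hat g\le g+Cw$.

Take $\gamma=1/m$ in \eqref{eq:L}, and condition on a value $R=r$ that contributes there. Write $x=x(r)$, $\omega=\omega(r)$ and $\theta=\theta(f(r))$. Then $\theta\le3/m$ and $r/m\ge d/m+x-1$.

The age $\Theta$ is exponential with rate $\nu$, and $e^{-\theta X_t-\nu t}$ is a martingale. So $G=-\min_{t\le\Theta}X_t$ satisfies $\PP(G\ge j)=e^{-\theta j}$. Since $Q\ge(r-G)^+$,
\[
\E[e^{-\gamma Q}\mid R=r]\le\sum_{j<r}\theta e^{-\theta j-\gamma(r-j)}+e^{-\theta r}
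\le(1+\theta r)e^{-\hat\theta r},\qquad\hat\theta=\min(\theta,\gamma).
\]
The left inequality in \eqref{eq:theta} gives $1/\hat\theta\le m+1+m^2\omega$. By \eqref{eq:omega} and $\hat M\ge w^3$, we have $m\omega\le C\sqrt x\,\ell^{-3/4}$. So $1/\hat\theta\le m(1+\eps)$, where $\eps=1/m+C\sqrt x\,\ell^{-3/4}$. Since $\eps d/m\le x/2+C\sqrt\ell$,
\[
\hat\theta r\ge\frac dm+\frac{x-\eps d/m}{1+\eps}-1\ge\frac dm-C\sqrt\ell+c\sqrt x .
\]
Also $(\gamma+\omega)(1+\theta r)\le Cm^{-1}(1+\sqrt x)(\ell+x)$. Thus \eqref{eq:L} yields
\[
L\le m^{-1}e^{-d/m+C_2\sqrt\ell}\,\Lambda,
\]
with $C_2$ independent of $d$.

Choose $d=\lceil m\ell+(C_2+1)w\rceil$. Since $e^{-\ell}\le m^2/M+1/m$ and $\Lambda\le1$,
\[
ML\le e^{-\sqrt\ell}\bigl(m+\hat M\Lambda/m^2\bigr).
\]
For large $\ell$, the margin in Proposition \ref{prop:policy} absorbs $p$ times the second term. As $M\le\hat M$, \eqref{eq:Jpol} gives $J-MP(1)\le\hat g+d+Cm$. By \eqref{eq:Jinf}, $J-J_\infty\le m\ell+Cw$.
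\end{proof}

\begin{remark}
A controller can lower its inspection rate by discarding inspections at random. So for every fixed $\nu>0$, the price $J_\nu-J_\infty$ stays bounded as $M\to\infty$. By contrast, the best constant speed loses an amount of order $\sqrt M$.
\end{remark}

\subsection{A power budget}
Let $q_\nu(\eps)$ be the infimum of the average queue length over Poisson policies whose average power is at most $P(1)+\eps$. Both averages are upper limits, as in \eqref{eq:cost}. Define $q_\infty(\eps)$ in the same way for the continuous controller.

\begin{corollary}
\label{cor:budget}
For large $m$, uniformly in $0<\eps\le m^{-2}$,
\[
q_\nu(\eps)-q_\infty(\eps)=m\log m+O\bigl(m\sqrt{\log m}\bigr).
\]
\end{corollary}
\begin{proof}
For either controller, consider the pairs $(q,\eps')$ such that some policy has average queue length at most $q$ and average power at most $P(1)+\eps'$. This set is convex, by randomization at time $0$. It lies in the nonnegative quadrant, because $\Eb V=1$. Constant speeds show that it contains points with any $\eps'>0$. Let $G_\nu(M)$ and $G_\infty(M)$ be the infima of $q+M\eps'$ over the two sets. Convex duality gives
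\[
q_\bullet(\eps)=\sup_{M\ge0}\{G_\bullet(M)-M\eps\},\qquad\bullet\in\{\nu,\infty\}.
\]
We have $G_\bullet\ge J_\bullet-MP(1)$, and the policies in our upper bounds have convergent averages. So \eqref{eq:Jinf} and Theorem \ref{thm:poisson} also hold with $G_\bullet$ in place of $J_\bullet-MP(1)$.

It follows that $G_\nu-G_\infty\le m\log m+Cm\sqrt{\log m}$ for $M\ge Cm^2$. For smaller $M$, monotonicity gives $G_\nu(M)\le Cm$. This proves the upper bound. For the lower bound, $G_\infty(M)$ is of order $M^{1/3}$ for large $M$. So the supremum for $q_\infty(\eps)$ can be restricted to $M\ge c\eps^{-3/2}\ge cm^3$, where $\ell=\log m+O(1)$.
\end{proof}

Dividing by $\lambda$ gives the increase in mean sojourn time stated in the introduction.

\section{Other inspection processes}
\label{sec:renewal}
Let the gaps between inspections be independent copies of $m^2\xi$, independent of the arrivals and services. Here $\xi>0$ has a fixed law with mean one. Let $\bar\xi\in[1,\infty]$ be its essential supremum, and let $J_\nu^\xi$ be the optimal cost. The value $\bar\xi=1$ occurs only for periodic inspections.

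\begin{theorem}
\label{thm:renewal}
Under the assumptions of Section \ref{sec:cont}, as $m\to\infty$ and uniformly in $M\ge(m\log m)^3$,
\[
\frac{J_\nu^\xi-J_\infty}{m\sqrt{\log m}}\longrightarrow2\sqrt{\bar\xi}\in[2,\infty].
\]
\end{theorem}
\begin{proof}
Put $\ell=\log m$.

\textit{Upper bound.} Assume that $\bar\xi<\infty$, and let $T_1=\bar\xi m^2$. Fix $A\ge1$ and use the policy \eqref{eq:policy} with $d=\lceil(2+2/A)\sqrt{T_1\ell}\,\rceil$. Take $\gamma=\sqrt{\ell/T_1}$ in \eqref{eq:L}. We have $Q(t)\ge r+X_t$ and
\[
\E e^{-\gamma X_t}=\exp\bigl\{t(e^\gamma-1)(f(r)-e^{-\gamma})\bigr\}.
\]
Since $\Theta\le T_1$, it follows that
\[
\E[e^{-\gamma Q}\mid R=r]\le\exp\bigl\{-\gamma r+T_1(\gamma^2+\gamma^3+2\gamma\omega)\bigr\}.
\]
For large $m$, \eqref{eq:omega} gives $2T_1\omega\le mx/2$. The values of $r$ that contribute to \eqref{eq:L} satisfy $r\ge d-\gamma m^2/A+mx$. For them the exponent is at most
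\[
-(2+2/A)\ell+\ell/A+\ell+1-\gamma mx/2\le-\ell-\ell/A+1-x .
\]
As $\gamma+\omega\le C(\sqrt\ell+\sqrt x)/m$, we get $L\le C\sqrt\ell\,e^{-\ell/A}\Lambda/m^2=o(\Lambda/m^2)$. By Proposition \ref{prop:policy}, \eqref{eq:Jpol} and \eqref{eq:Jinf}, we have $J_\nu^\xi-J_\infty\le d+Cm$. Let $m\to\infty$ and then $A\to\infty$.

\textit{Lower bound.} Fix $\zeta>0$ with $\PP(\xi\ge\zeta)>0$, and fix $\eps\in(0,1/4)$. Constants may depend on these choices. Put $T_0=\zeta m^2$ and $d=2(1-\eps)\sqrt{T_0\ell}$. We first show that, for large $m$, a queue that starts at a level at most $d$ and runs at any constant speed $s$ satisfies
\begin{equation}
\E\int_0^{T_0}B\bigl(V(t),y^\flat_{Q(t)}\bigr)dt\ge c .
\label{eq:claim}
\end{equation}

Suppose first that $1-s\ge K'/m$, where $K'$ is a large constant. For $t\in[T_0/2,T_0]$, Chebyshev's inequality gives $Q(t)\ge X_t\ge(1-s)t/2$ with probability at least $1/2$. On this event, \eqref{eq:y1} gives
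\[
B(s,y^\flat_{Q(t)})\ge c(1-s)^2-C(1-s)/Q(t)\ge cK'^2/m^2-C/t\ge m^{-2}.
\]
This proves \eqref{eq:claim} for such $s$.

Suppose next that $1-s<K'/m$. Since $-p\le y_1\le-c$, we have $B(s,y_1)\ge cs$. So the left side of \eqref{eq:claim} is at least $c$ times the expected number of jumps from $1$ to $0$. That expected number is at least the expected idle time minus one. The idle time increases with $s$, so we may bound it at $s=1-K'/m$. At that speed, the expected idle time is at least the expected number of unused services, and hence at least
\[
\E(-X_{T_0}-d)^+\ge m\,\PP(-X_{T_0}\ge d+m)\ge m\exp\Bigl\{-(1+o(1))\frac{d^2}{4T_0}\Bigr\}.
\]
The last step is the moderate deviation estimate for Poisson variables. We ask each of the two independent Poisson variables in $X_{T_0}$ to deviate from its mean by $d/2+O(m)$, and note that $m\ll d\ll m^2$. The right side is $m^{1-(1-\eps)^2+o(1)}$, which tends to infinity. This completes the proof of \eqref{eq:claim}.

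Now fix any policy with finite cost. Let $k=\lceil\eps d\rceil$ and $b=\lfloor d\rfloor-k$. Call a time \textit{exposed} if $Q<b$ and $S>1-1/m$. Since $k/m\to\infty$, a queue started in such a state and kept at its speed stays below $d$ for a time $T_0$ with probability at least $1/2$.

Condition on the past at an exposed time $t$. If there is no inspection in $(t,t+T_0)$, then \eqref{eq:claim} applies from time $t$. Otherwise, with probability at least $\PP(\xi\ge\zeta)/2$, the next inspection finds at most $d$ customers and is followed by a gap of length at least $T_0$. Then \eqref{eq:claim} applies from that inspection. In either case the expected integral of $B$ over $[t,t+2T_0]$ is at least $c$. Integrating over $t$ and using \eqref{eq:gap}, we get
\[
\Pb(\text{exposed})\le Cm^2\,\Eb B(V,y^\flat_Q)\le\frac{Cm^2}{M}(\cC-g+C_1).
\]

Since $N\ge m\log m$, for large $m$ we have $k\le\min(b,c_0N)$ and $b\le M/k^2$. So \eqref{eq:barrier} applies, and its integrand is at least $-CM/k^2$. At times with $Q<b$ that are not exposed, we have $\phi(V)\ge c/m^2$, and the integrand is nonnegative. Therefore
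\[
\bigl(1+Cm^2/k^2\bigr)(\cC-g+C_1)\ge b-k .
\]
This gives $J_\nu^\xi-J_\infty\ge(1-2\eps-o(1))\,d$. Finally let $\eps\to0$ and $\zeta\uparrow\bar\xi$.
\end{proof}

\section{The optimal monitoring frequency}
\label{sec:freq}
We return to the original units. Customers arrive at rate $\lambda$ with exponential service requirements of mean $1/\mu$. Running at speed $x\in[0,\infty)$ costs $\beta x^\alpha$ per unit of time, each customer present costs $1$ per unit of time, and each inspection costs $\kappa$. The total loss, relative to continuous control with free monitoring, is
\[
\Psi(\nu)=\kappa\nu+J_\nu-J_\infty .
\]
For periodic inspections we define $\Psi$ in the same way.

\begin{corollary}
\label{cor:freq}
Fix $\alpha>1$ and $\beta,\mu,\kappa>0$, and let $\lambda\to\infty$. Then $\inf_\nu\Psi(\nu)\sim3\kappa\nu^*$, where
\[
\nu^*=
\begin{cases}
\lambda^{1/3}\Bigl(\dfrac{\log\lambda}{6\kappa}\Bigr)^{2/3}&\text{for Poisson inspections},\\[3mm]
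\Bigl(\dfrac{\lambda\log\lambda}{3\kappa^2}\Bigr)^{1/3}&\text{for periodic inspections}.
\end{cases}
\]
A choice $\nu=\nu(\lambda)$ satisfies $\Psi(\nu)\sim\inf\Psi$ if and only if $\nu\sim\nu^*$.
\end{corollary}
\begin{proof}
Here $P(s)=s^\alpha$, $M=\beta(\lambda/\mu)^\alpha$ and $\nu=\lambda/m^2$. Fix $\eps>0$ with $1+3\eps<\alpha$. Uniformly for $\lambda^{1/4}\le m\le2\lambda^{1/3+\eps}$, Theorems \ref{thm:poisson} and \ref{thm:renewal} give
\[
\Psi\sim\frac{\kappa\lambda}{m^2}+m\log m
\qquad\text{and}\qquad
\Psi\sim\frac{\kappa\lambda}{m^2}+2m\sqrt{\log m},
\]
respectively. For smaller $m$, the inspections alone cost at least $\kappa\lambda^{1/2}$. For larger $m$, note that multiplying $\nu$ by an integer cannot increase $J_\nu$, since the controller can discard the extra inspections. This brings $m$ into $[\lambda^{1/3+\eps},2\lambda^{1/3+\eps}]$, and shows that $\Psi\ge\lambda^{1/3+\eps}$.

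So only $m=\lambda^{1/3+o(1)}$ can be asymptotically optimal, and we may replace $\log m$ by $\frac13\log\lambda$. It remains to minimize $\kappa\lambda/m^2+am$, with $a=\frac13\log\lambda$ or $a=2(\frac13\log\lambda)^{1/2}$. At $m=t(2\kappa\lambda/a)^{1/3}$ this function equals $\kappa\nu^*(t^{-2}+2t)$, which has its unique minimum at $t=1$.
\end{proof}

\section{Discussion}
The results suggest a design rule for the regime studied here. A controller that is rarely in contact with the server should run the continuous policy above a stock of waiting customers, and should slow down in proportion to any shortfall in that stock. To leading order, holding the stock is the only loss. Its size is set by the longest gaps between inspections. This is why Poisson inspections, which occasionally leave very long gaps, need a stock of $m\log m$ when $M$ is large, while periodic inspections need only $2m\sqrt{\log m}$.

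These statements are asymptotic, and the relative error in Theorem \ref{thm:poisson} decays only like $\ell^{-1/2}$. They should not be read as accurate approximations for small systems. The policy also uses the value of $\lambda$. We have not treated general service times, or inspection times that depend on what was observed. Our lower bounds use the independence of the inspections, so the price of adaptive monitoring is a separate question.

\begin{thebibliography}{99}

\bibitem[Andrew et~al.(2010)]{ALW10}
L.~L.~H. Andrew, M.~Lin, and A.~Wierman.
Optimality, fairness, and robustness in speed scaling designs.
In \textit{Proc. ACM SIGMETRICS}, 2010.

\bibitem[Bansal et~al.(2007)]{BPS07}
N.~Bansal, K.~Pruhs, and C.~Stein.
Speed scaling for weighted flow time.
In \textit{Proc. ACM-SIAM SODA}, 2007.

\bibitem[Bell and Williams(2001)]{BW01}
S.~L. Bell and R.~J. Williams.
Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy.
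\textit{Ann. Appl. Probab.}, 11, 2001.

\bibitem[Berry and Gallager(2002)]{BG02}
R.~A. Berry and R.~G. Gallager.
Communication over fading channels with delay constraints.
\textit{IEEE Trans. Inform. Theory}, 48, 2002.

\bibitem[George and Harrison(2001)]{GH01}
J.~M. George and J.~M. Harrison.
Dynamic control of a queue with adjustable service rate.
\textit{Oper. Res.}, 49:720--731, 2001.

\bibitem[Harrison(1998)]{H98}
J.~M. Harrison.
Heavy traffic analysis of a system with parallel servers: asymptotic optimality of discrete-review policies.
\textit{Ann. Appl. Probab.}, 8, 1998.

\bibitem[Huang et~al.(2019)]{HKZ19}
Y.~Huang, V.~Kavitha, and Q.~Zhu.
Continuous-time Markov decision processes with controlled observations.
arXiv:1907.06128, 2019.

\bibitem[Jakobsen et~al.(2019)]{JPR19}
E.~R. Jakobsen, A.~Picarelli, and C.~Reisinger.
Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems.
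\textit{Electron. Commun. Probab.}, 24, 2019.

\bibitem[Kanavetas et~al.(2026)]{KKS26}
O.~Kanavetas, C.~M.~P. Koopmans, and F.~M. Spieksma.
To control or not to control.
arXiv:2608.19862, 2026.

\bibitem[Kim and Randhawa(2018)]{KR18}
J.~Kim and R.~S. Randhawa.
The value of dynamic pricing in large queueing systems.
\textit{Oper. Res.}, 66, 2018.

\bibitem[Krylov(1999)]{K99}
N.~V. Krylov.
Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies.
\textit{Electron. J. Probab.}, 4, 1999.

\bibitem[Lempa and Saarinen(2019)]{LS19}
J.~Lempa and H.~Saarinen.
Ergodic control of diffusions with random intervention times.
arXiv:1909.05047, 2019.

\bibitem[N\'u\~nez-Queija et~al.(2022)]{NPR22}
R.~N\'u\~nez-Queija, B.~J. Prabhu, and J.~A.~C. Resing.
Markovian queues with Poisson control.
arXiv:2208.10198, 2022.

\bibitem[Qu and Varma(2026)]{QV26}
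T.~Qu and S.~M. Varma.
Efficiency-reward trade-off in queues with dynamic arrivals.
arXiv:2602.00351, 2026.

\bibitem[Talpur and Sarhangian(2026)]{TS26}
M.~M. Talpur and V.~Sarhangian.
Review-period sensitivity in multiclass queue scheduling.
arXiv:2608.29398, 2026.

\bibitem[Zhong and Ouyang(2026)]{ZO26}
T.~Zhong and Y.~Ouyang.
The optimal cost of holding actions fixed in jump control.
arXiv:2605.24878, 2026.

\end{thebibliography}
\end{document}
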